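\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[From Centrality Premia to Consumer Unanimity]
{From Centrality Premia to Consumer Unanimity:\\
When Interoperability Benefits Every Consumer in a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask who gains from interoperability when platforms set personalized prices on an arbitrary undirected social network. Network benefits are linear in contacts' usage, while demand may be nonlinear and differ across consumers. We assume a stable consumption game, substitute services, cost pass-through of at most one, and tangents to inverse demand that start above marginal cost. Comparing interior symmetric equilibria, we prove that with three or more symmetric platforms, moving from no interoperability to full interoperability raises total welfare and the surplus of every consumer who has a contact. With two platforms and diversion ratios above $\sqrt3-1$, it harms every such consumer. With asymmetric platforms, no consumer loses if usage shares are at most one third, subject to bounds on pass-through, diversion and network strength. Under quadratic utility with three or more symmetric platforms, every consumer and every platform ranks full interoperability first among all link-by-link policies. Equilibria exist throughout the stable region for symmetric quadratic utility, and for logit demand when weighted degrees are at most $2/5$.

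\medskip\noindent
\textit{JEL Classifications:} D43; D85; L13; L15; L51

\noindent
\textit{Keywords:} Interoperability; social networks; personalized pricing; welfare incidence; pass-through; diversion ratios.
\end{abstract}

\maketitle

\section{Introduction}

Article 7 of the European Union's Digital Markets Act obliges designated messaging services to connect with their rivals. The case for such a rule is that users can reach more of their contacts. The case against it is that a closed platform bids hard for a user who will bring her friends along, and an open platform has less reason to do so. Both effects vary with a user's position, and both spread through the social network. A regulator needs to know who comes out ahead.

\citet{LSSW}, henceforth LSSW, make this question precise. In a linear-quadratic duopoly, they show that interoperability can turn discounts for central consumers into premia. They sign the effect on consumer surplus for regular networks, and to first order in the strength of network effects. For general networks they describe it as ambiguous. One might conclude that the regulator must know both the social graph and the shape of demand.

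This paper gives conditions under which neither is needed. There are $m$ platforms and an arbitrary weighted, undirected network. Each consumer has her own concave utility over the $m$ services, and receives network benefits that are linear in her contacts' usage. The consumption game is stable, the services are substitutes, and costs are passed through at most one for one. We also require tangents to inverse demand to start above marginal cost. For linear demand this is the usual condition that the intercept exceeds cost.

Our main result compares interior symmetric equilibria. \emph{With three or more symmetric platforms, moving from closed platforms to full interoperability makes every consumer who has a contact strictly better off} (Theorem \ref{thm:main}). Total welfare rises too. The comparison is exact, and it applies at every network strength that the stability condition allows. The number three cannot be lowered. In a duopoly with diversion ratios above $\sqrt3-1$, every consumer who has a contact loses (Theorem \ref{thm:duopoly}).

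The reason is that competition for influence has a ceiling. Let $b$ be the value to a consumer of her contacts' usage of one platform. We show that a closed platform's discount to her, measured from the inverse-elasticity markup, is at most $\frac{m+1}{m-1}b$, whatever the network. Access and discount together are then worth at most $\frac{2m}{m-1}b$. Under full interoperability access alone is worth $mb$, and the discount remains nonnegative. The second amount is at least the first exactly when $m\ge3$. The ceiling follows from a structural fact: even under nonlinear demand, equilibrium consumption is the sum of two positive Katz--Bonacich centralities.

We then allow platforms to differ. Suppose that before the reform no platform has more than a third of any consumer's usage. Under bounds on pass-through, diversion and network strength, no consumer loses in any interior equilibrium with full interoperability (Theorem \ref{thm:third}). Some bound on shares is necessary. With a sufficiently dominant platform, all consumers can lose however many rivals it has (Proposition \ref{prop:dominant}).

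Finally, we let the regulator choose interoperability separately on each social link. For quadratic utility and symmetric platforms, full interoperability always maximizes profit. It also maximizes each consumer's surplus if $m\ge3$, or if $m=2$ and all diversion ratios are at most one half. If $m=2$ and all are at least one half, each consumer's best policy is no interoperability (Theorem \ref{thm:design}).

The paper thus makes three contributions: a description of equilibrium that does not need linear demand, a consumer-by-consumer welfare ranking on arbitrary networks, and a solution of the link-level design problem in the quadratic cases above. The general comparisons concern interior pure-strategy equilibria whenever these exist. We prove existence for symmetric quadratic utility in the whole stable region, and for logit demand when weighted degrees are at most $2/5$. We do not treat tipped markets or directed influence.

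Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 describes equilibrium pricing. Section 5 contains the main welfare results. Section 6 treats asymmetric platforms, and Section 7 treats design. Proofs are in the Appendix.

\section{Related Literature}

Three lines of work bear on our results.

The first studies pricing in social networks. Building on \citet{BCZ}, \citet{CBO} and \citet{BQ} analyze monopoly, and \citet{CZZ18,CZZ22} analyze linear-quadratic oligopoly. \citet{BM} allow nonlinear utility, with a single seller. The closest paper is LSSW, from which we take the cross-platform externality. Their proof of their Proposition 7.1 writes duopoly consumption as a sum of two resolvents, in order to show that consumers like denser networks. That identity is our starting point. We show that it has a counterpart for any number of platforms and for nonlinear demand, and we use it to bound discounts. Their Proposition 6.2 finds the threshold one half for identical consumers on regular networks.

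The second studies compatibility without a social graph, following \citet{KS}. \citet{HTTZ} let interoperability be a network among platforms. They show that industry-wide interoperability maximizes welfare and profit and is Pareto-optimal when externalities are weak, while coalitions can be best for consumers when externalities are strong. Our policies vary across social links and treat all pairs of platforms alike, so the two design problems differ. In a covered market with identical users, the arithmetic behind the number three can already be read from the pricing formula of \citet{TZ}. There, closed platforms cut price by a fraction $1/(m-1)$ of the network coefficient, whereas full access adds a fraction $(m-1)/m$. What is new here is that the threshold holds for each consumer, with elastic nonlinear demand and feedback through an arbitrary graph. \citet{EWW} and \citet{PS} study asymmetric platforms with market-wide externalities.

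The third is oligopoly price theory. We represent strategic effects as cost changes, as \citet{FS} do for mergers, and we restrict demand through pass-through, in the spirit of \citet{WF}. Without links, our quadratic model is the Bertrand model of \citet{SV} and \citet{Hackner}.

\section{Model}

There are platforms $k=1,\dots,m$, with $m\ge2$, and consumers $i=1,\dots,n$. The social network is a symmetric nonnegative matrix $G=(g_{ij})$ with zero diagonal. Its entries include the strength of network effects. Consumer $i$ \emph{has a contact} if $g_{ij}>0$ for some $j$, and her \emph{weighted degree} is $\sum_jg_{ij}$.

An interoperability \emph{policy} is a symmetric matrix $H$ with $h_{ij}=\theta_{ij}g_{ij}$ and $\theta_{ij}\in[0,1]$. The market is \emph{closed} if $H=0$ and \emph{open} if $H=G$. Inequalities between vectors or matrices are entrywise. The symbols $\succeq$ and $\succ$ refer to positive semidefiniteness and definiteness, and $J=\one\one^\top$.

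Consumer $i$ chooses a bundle $x_i=(x_i^1,\dots,x_i^m)$ in a closed convex set $\mathcal X_i\subseteq\mathbb R^m_+$ with nonempty interior. Her payoff is
\[
U_i(x_i)+\sum_k x_i^k\big[(Wx)_i^k-p_i^k\big],
\qquad
(Wx)_i^k=\sum_j\Big(g_{ij}x_j^k+h_{ij}\sum_{l\ne k}x_j^l\Big).
\]
The function $U_i$ is continuous, and twice continuously differentiable on the interior of $\mathcal X_i$. We call $(Wx)_i^k$ her \emph{access value} on platform $k$, and $p_i^k-(Wx)_i^k$ her \emph{net price}. Her surplus $CS_i$ is her equilibrium payoff.

Platform $k$ has marginal costs $c_i^k$ and markups $\mu_i^k=p_i^k-c_i^k$, and earns $\Pi^k=\sum_i\mu_i^kx_i^k$. Total welfare is the sum of all surpluses and profits. Platforms first choose $p^k\in\mathbb R^n$ simultaneously, and consumers then choose bundles simultaneously. An \emph{equilibrium} is a pure-strategy subgame-perfect equilibrium. It is \emph{interior} if each $x_i$ is interior to $\mathcal X_i$, and \emph{symmetric} if all platforms set the same price vector.

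Write $B_i=-\nabla^2U_i$ and $M_i=B_i^{-1}$.

\begin{assumption}[Stability]\label{a:stable}
There are $\alpha_i>0$ and $\gamma_i\ge0$ such that $B_i\succeq\alpha_iI+\gamma_iJ$ at all interior bundles, and
\[
\diag(\alpha)-G\succ0,\qquad \diag(\alpha+m\gamma)-mG\succ0 .
\]
\end{assumption}

The first inequality rules out tipping between closed platforms. The second rules out explosive usage in the open market.

\begin{lemma}[Consumption stage]\label{lem:consumption}
Under Assumption \ref{a:stable}, the consumption game has a unique equilibrium for every policy and all prices, and it is continuous in prices. At an interior equilibrium of the whole game, $A=\diag(B_1,\dots,B_n)-W$ is positive definite and
\begin{equation}\label{eq:foc}
x^k=(A^{-1})_{kk}\,\mu^k\qquad\text{for every }k,
\end{equation}
where $(A^{-1})_{kk}$ is the $n\times n$ block belonging to platform $k$.
\end{lemma}

\begin{assumption}[Substitutes]\label{a:subs}
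At interior bundles, $M_i$ has nonpositive off-diagonal entries and nonnegative row sums.
\end{assumption}

The \emph{diversion ratios} $d_i^{kl}=-M_{i,kl}/M_{i,kk}$ are then nonnegative, and $d_i^k=\sum_{l\neq k}d_i^{kl}\le1$.

Our benchmark is consumer $i$'s \emph{stand-alone market}, in which she has no contacts. If each platform $k$ receives a subsidy $t^k$ per unit sold to her, the Bertrand first-order conditions in that market read $\Psi_i(x_i)=t$, where
\[
\Psi_i^k(x_i)=c_i^k+\frac{x_i^k}{M_{i,kk}(x_i)}-\partial_kU_i(x_i).
\]
We call $\Psi_i^k$ the \emph{effective subsidy}. At an interior equilibrium of the network game, net prices equal $\nabla U_i(x_i)$, so
\begin{equation}\label{eq:subsidy}
\Psi_i^k(x_i)=\underbrace{(Wx)_i^k}_{\text{access value}}
+\underbrace{x_i^k/M_{i,kk}-\mu_i^k}_{\text{influence discount}} .
\end{equation}

The next two assumptions are not used in Section \ref{sec:asym}.

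\begin{assumption}[Platform symmetry]\label{a:sym}
For each $i$, the set $\mathcal X_i$ and the function $U_i$ are invariant under permutations of platforms, and $c_i^k=c_i$.
\end{assumption}

At an interior bundle $q\one$, write $P_i(q)=\partial_kU_i$, $\lambda_i(q)=1/M_{i,kk}$, $d_i(q)=d_i^k$ and $\psi_i(q)=\Psi_i^k$. Thus $P_i$ is inverse demand when all platforms charge the same price, and $\psi_i(q)=c_i+\lambda_i(q)q-P_i(q)$.

\begin{assumption}[Regular demand]\label{a:reg}
On the interval where $q\one$ is interior to $\mathcal X_i$:
\begin{enumerate}[label=(\roman*)]
\item the stand-alone markup $\lambda_i(q)q$ is nondecreasing;
\item $r_i(q):=P_i(q)-qP_i'(q)-c_i>0$.
\end{enumerate}
\end{assumption}

Part (i) says that a common cost reduction lowers the stand-alone price at most one for one. Part (ii) says that each tangent to inverse demand meets the price axis above cost. It holds if $P_i$ is concave with $P_i(0)>c_i$. It also holds in a discrete-choice model if the valuation $v$ of the best platform has a log-concave survival function and mean above $c_i$. In that case $-qP_i'$ is the inverse hazard rate, which is at least $\mathbb E[v-P_i\mid v\ge P_i]$.

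\begin{example}[Quadratic utility]\label{ex:quad}
On $\mathbb R^m_+$, let
\[
U_i(x)=\sum_ka_i^kx^k-\tfrac12\sum_k(x^k)^2-\beta_i\sum_{k<l}x^kx^l,
\qquad a_i^k>c_i^k,\quad \beta_i\in[0,1).
\]
Take $\alpha_i=1-\beta_i$ and $\gamma_i=\beta_i$. Assumption \ref{a:subs} holds. Under symmetry so does Assumption \ref{a:reg}, with $r_i=a_i-c_i$. The model of LSSW has $m=2$, a common $\beta$ and a common $\theta$. In that model $d_i=\beta$, and Assumption \ref{a:stable} is their stability condition imposed for all $\theta\in[0,1]$.
\end{example}

\begin{example}[Logit demand]\label{ex:logit}
Let $x^k$ be the probability of joining platform $k$, and let $x^0=1-\sum_{k\ge1}x^k\ge0$. Logit demand corresponds to $U_i(x)=\sum_{k\ge1}a_i^kx^k-\sum_{k\ge0}x^k\log x^k$ \citep{ADT}. Here $B_i\succeq I+J$, so Assumption \ref{a:stable} holds if the spectral radius of $G$ is below one. Also $M_i=\diag(x)-xx^\top$, which satisfies Assumption \ref{a:subs}. Under symmetry, $\lambda_i(q)q=1/(1-q)$. With $t=q/(1-mq)$,
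\[
r_i=a_i-c_i+1+mt-\log t\ \ge\ a_i-c_i+2+\log m .
\]
So Assumption \ref{a:reg} holds whenever $a_i\ge c_i$.
\end{example}

\section{Equilibrium Pricing}

In a symmetric equilibrium, $x_i=q_i\one$. At this bundle $B_i$ has the eigenvalue $b_i^+=-P_i'(q_i)$ in the direction $\one$, and a single eigenvalue $b_i^-$ on the orthogonal complement. Hence
\begin{equation}\label{eq:local}
\frac m{\lambda_i}=\frac1{b_i^+}+\frac{m-1}{b_i^-},
\qquad
1-d_i=\frac{\lambda_i}{b_i^+}=\frac{m\,b_i^-}{b_i^-+(m-1)b_i^+}>0 .
\end{equation}
Define three nonnegative matrices,
\[
G^+=G+(m-1)H,\qquad G^-=G-H,\qquad G^V=2G+(m-3)H,
\]
and put
\[
D=\diag(b^+)-G^+,\qquad K=\diag(b^-)-G^-,\qquad V=\frac{(m+1)K+(m-1)D}{m}.
\]
The off-diagonal part of $V$ is $-G^V$. Throughout, $b_i^\pm$, $d_i$ and $r_i$ are evaluated at the equilibrium $q_i$.

\begin{proposition}[Two centralities]\label{prop:two}
Suppose Assumptions \ref{a:stable}--\ref{a:reg} hold. At an interior symmetric equilibrium under any policy, $\mu=KV^{-1}r$ and
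\begin{equation}\label{eq:two}
q=q^D+q^V,\qquad q^D=\frac1{m+1}D^{-1}r,\qquad q^V=\frac{m-1}{m+1}V^{-1}r .
\end{equation}
All entries of $q^D$ and $q^V$ are positive, and
\begin{equation}\label{eq:key}
\psi_i(q_i)=(2-d_i)\,(G^+q^D)_i+\Big(1+\frac{d_i}{m-1}\Big)(G^Vq^V)_i .
\end{equation}
\end{proposition}

The vectors $q^D$ and $q^V$ are weighted Katz--Bonacich centralities in the networks $G^+$ and $G^V$. Interoperability always strengthens the links of $G^+$. It weakens the links of $G^V$ when $m=2$, leaves them unchanged when $m=3$, and strengthens them when $m\ge4$.

Under nonlinear demand the weights $b^\pm$ and $r$ move with the equilibrium, so \eqref{eq:two} alone does not rank policies. Equation \eqref{eq:key} gets around this. It expresses a consumer's effective subsidy through her direct contacts' consumption, with bounded coefficients.

\begin{corollary}[Bounds on effective subsidies]\label{cor:bounds}
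In the setting of Proposition \ref{prop:two}, a closed market satisfies
\begin{equation}\label{eq:closed}
\sum_jg_{ij}\Big(2+\frac{d_id_j}{m-1}\Big)q_j\ \le\ \psi_i(q_i)\ \le\ \Big(2+\frac{2d_i}{m-1}\Big)(Gq)_i ,
\end{equation}
and an open market satisfies
\begin{equation}\label{eq:open}
\sum_jg_{ij}\big[m+(1-d_i)(1-d_j)\big]q_j\ \le\ \psi_i(q_i)\ \le\ m(2-d_i)(Gq)_i .
\end{equation}
\end{corollary}

By \eqref{eq:subsidy}, the influence discount in a closed market is at most $\frac{m+1}{m-1}(Gq)_i$. In an open market it is still nonnegative. A central consumer may pay a premium there because her demand is high, but her markup never exceeds the inverse-elasticity level.

\begin{proposition}[Existence]\label{prop:exist}
Fix any policy.
\begin{enumerate}[label=(\roman*)]
\item With quadratic utility and Assumptions \ref{a:stable} and \ref{a:sym}, there is exactly one interior symmetric equilibrium.
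\item With logit demand and weighted degrees at most $2/5$, an interior equilibrium exists. Under Assumption \ref{a:sym}, an interior symmetric equilibrium exists.
\end{enumerate}
\end{proposition}

Both parts allow arbitrary price deviations, including those that drive some quantities to zero.

\section{Welfare and Distributional Effects}

In an interior symmetric equilibrium, $CS_i=U_i(q_i\one)-mq_iP_i(q_i)$. This function of $q_i$ does not depend on the policy, and its derivative is $mq_ib_i^+>0$. So a consumer gains exactly when she consumes more. The next lemma turns bounds on effective subsidies into a ranking of consumption.

\begin{lemma}[Comparison]\label{lem:compare}
Suppose Assumptions \ref{a:stable}--\ref{a:reg} hold. Let $\kappa\ge0$, and let $s$ satisfy $-P_i'\ge s_i$ everywhere and $\diag(s)-\kappa G\succ0$. If
\[
\psi_i(q_i)\le\kappa(Gq)_i\quad\text{and}\quad\psi_i(\tilde q_i)\ge\kappa(G\tilde q)_i\qquad\text{for all }i,
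\]
then $q\le\tilde q$. Moreover, $q_i<\tilde q_i$ whenever one of the two inequalities is strict at $i$.
\end{lemma}

\begin{theorem}[Three platforms suffice]\label{thm:main}
Suppose $m\ge3$, $G\ne0$, and Assumptions \ref{a:stable}--\ref{a:reg} hold. Let the status quo be the closed market or, more generally, any policy with
\[
\theta_{ij}\le\frac{m-2}{2(m-1)}\qquad\text{on every link}.
\]
Compare any interior symmetric equilibrium of the status quo with any interior symmetric equilibrium of the open market. In the open market, every consumer who has a contact consumes strictly more and has strictly higher surplus. Other consumers are unaffected, and total welfare is strictly higher.
\end{theorem}

The theorem does not require equilibrium to be unique. It places no restriction on the network beyond stability, and consumers may have entirely different demand systems. In particular, a hub whose discount turns into a premium still gains, and so does each of her contacts.

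With more platforms, interoperability need not be perfect.

\begin{corollary}[Imperfect interoperability]\label{cor:partial}
Suppose Assumptions \ref{a:stable}--\ref{a:reg} hold. Let a policy satisfy, on every link, $\theta_{ij}\ge2/3$ if $m=4$, or $\theta_{ij}\ge(m+1)/(m-1)^2$ if $m\ge5$. Every consumer who has a contact is strictly better off in any interior symmetric equilibrium under this policy than in any such equilibrium of the closed market.
\end{corollary}

Duopoly is different, and here too the answer can be the same for all consumers.

\begin{theorem}[Duopoly]\label{thm:duopoly}
Suppose $m=2$ and Assumptions \ref{a:stable}--\ref{a:reg} hold. Compare any interior symmetric equilibria of the closed and open markets.
\begin{enumerate}[label=(\roman*)]
\item If $d_i(q)>\sqrt3-1$ for all $i$ and $q$, every consumer who has a contact is strictly worse off in the open market.
\item If $d_i(q)<2-\sqrt3$ for all $i$ and $q$, and $\diag(\alpha+2\gamma)-3G\succ0$, every such consumer is strictly better off in the open market.
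\end{enumerate}
\end{theorem}

The two thresholds are about $0.73$ and $0.27$. We do not claim that they are sharp for general demand. For quadratic utility, Section \ref{sec:design} closes the gap at one half.

Personalized pricing matters for unanimity. Under uniform pricing and weak network effects, Corollary 8.1 of LSSW shows that opening the market raises the common price. A consumer without contacts then loses, even when diversion is low.

\section{Asymmetric Platforms}\label{sec:asym}

We now drop Assumptions \ref{a:sym} and \ref{a:reg}. Pass-through must then be restricted for cost changes that differ across platforms.

\begin{assumption}[Pass-through]\label{a:pass}
For each $i$, the image of the interior of $\mathcal X_i$ under $\nabla U_i$ is convex. For interior bundles $x,\tilde x$ and any $\tau\ge0$,
\[
\Psi_i(x)\le\Psi_i(\tilde x)+\tau\one\quad\Longrightarrow\quad\nabla U_i(x)\ge\nabla U_i(\tilde x)-\tau\one .
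\]
\end{assumption}

In words, if no platform's cost in the stand-alone market falls by more than $\tau$, then no price falls by more than $\tau$.

\begin{lemma}\label{lem:pass}
Quadratic utility and logit demand satisfy Assumption \ref{a:pass}.
\end{lemma}

Let $X_i=\sum_kx_i^k$ be consumer $i$'s total usage.

\begin{theorem}[A one-third rule]\label{thm:third}
Suppose Assumptions \ref{a:stable}, \ref{a:subs} and \ref{a:pass} hold. Consider an interior equilibrium of the closed market at which, for all $i$ and all $k\ne l$,
\[
\text{\rm(a)}\ \ x_i^k\le\tfrac13X_i,\qquad
\text{\rm(b)}\ \ d_i^{kl}\le\tfrac12,\qquad
\text{\rm(c)}\ \ M_{i,kk}\,(GX)_i\le\tfrac13X_i .
\]
Then in every interior equilibrium of the open market, every net price is weakly lower and every consumer's surplus is weakly higher.
\end{theorem}

Conditions (a)--(c) refer only to the market before the reform. Condition (c) limits network strength. It says that a price cut equal to the value of all of a consumer's contacts would, to first order, raise her use of that platform by at most a third of her total usage.

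Under logit demand, $d_i^{kl}=x_i^l/(1-x_i^k)$ and $M_{i,kk}\le x_i^k$. If weighted degrees are below one, (a) therefore implies (b) and (c), and usage shares alone certify that no consumer loses.

Counting platforms is not enough when one of them is dominant.

\begin{proposition}[A dominant platform]\label{prop:dominant}
Let $m\ge3$, and let $\sigma$ be a vector of positive shares, summing to one, with
\[
\sum_k(\sigma^k)^2>\frac{m-2}{m-1}.
\]
There is a stable quadratic market with two linked consumers and a unique interior equilibrium in each of the closed and open regimes, with the following properties. In the closed market, shares are arbitrarily close to $\sigma$, and {\rm(b)} and {\rm(c)} hold. In the open market, both consumers are strictly worse off.
\end{proposition}

A large closed platform gives large influence discounts. Opening the market removes most of them, and adds little access value for users whose contacts were already on that platform. Our guarantee therefore covers mandates in balanced oligopolies, and it does not extend to all markets with a gatekeeper.

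\section{Designing Interoperability}\label{sec:design}

Interoperability can be selective. It may apply only where both users opt in, or only within a region. A regulator might hope to keep the discounts of hubs by leaving their links closed while opening the others. With quadratic utility we can compare all such policies. Outcomes below refer to the equilibrium of Proposition \ref{prop:exist}(i).

\begin{theorem}[Link-by-link design]\label{thm:design}
Suppose utility is quadratic and Assumptions \ref{a:stable} and \ref{a:sym} hold. Let $H$ range over all policies.
\begin{enumerate}[label=(\roman*)]
\item If $m\ge3$, each consumer's surplus is nondecreasing in the interoperability of each link. It is strictly increasing if the link is in her connected component.
\item Let $m=2$. If $\beta_i\le1/2$ for all $i$, then $H=G$ maximizes each consumer's surplus. If $\beta_i\ge1/2$ for all $i$, then $H=0$ does.
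\item For every $m\ge2$, the policy $H=G$ maximizes each platform's profit.
\end{enumerate}
Hence, if $m\ge3$, or if $m=2$ and all $\beta_i\le1/2$, full interoperability is a best policy for every market participant.
\end{theorem}

In the model of LSSW, $\beta$ is common. Central and peripheral consumers therefore always agree on a best policy, although it moves their prices by very different amounts.

The threshold one half comes from a symmetry. When $m=2$, replacing $(\beta,\theta)$ by $(1-\beta,1-\theta)$ exchanges $D$ and $V$ and leaves \eqref{eq:two} unchanged. This explains why the star and double-star tables of LSSW, computed at $\beta=1/2$, show the same quantities at $\theta=0.2$ and $\theta=0.8$.

\appendix

\section{Proofs for the Model}

We use three standard facts \citep[see][Chapter 6]{BP}. Let $Z$ be a symmetric positive definite matrix with nonpositive off-diagonal entries, and let $Z_0$ be its diagonal part.
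\begin{enumerate}[label=(F\arabic*)]
\item $Z^{-1}=\sum_{t\ge0}(I-Z_0^{-1}Z)^tZ_0^{-1}\ge Z_0^{-1}$.
\item $Z$ stays positive definite if diagonal entries are raised or off-diagonal entries are moved symmetrically toward zero.
\item If $e\ge0$ and $Ze\le0$, then $e=0$, because $e^\top Ze\le0$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:consumption}}

Let $A_0$ be the matrix $A$ with each $B_i$ replaced by $\alpha_iI+\gamma_iJ$. On profiles that are equal across platforms, $A_0$ acts as $\diag(\alpha+m\gamma)-G-(m-1)H$. On profiles that sum to zero across platforms, it acts as $\diag(\alpha)-G+H$. Both are positive definite by Assumption \ref{a:stable} and (F2). Thus $A\succeq A_0\succ0$.

The function $\widehat U_i(x_i)=U_i(x_i)+\frac12x_i^\top(\alpha_iI+\gamma_iJ)x_i$ is concave. The consumption game has the exact potential \citep{MS}
\[
\sum_i\widehat U_i(x_i)-\tfrac12x^\top A_0x-p^\top x .
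\]
The potential is strongly concave, so it has a unique maximizer, which is continuous in $p$. A profile is a Nash equilibrium if and only if, for each $i$, the vector $(A_0x+p)_i$ is a supergradient of $\widehat U_i$ on $\mathcal X_i$ at $x_i$. The same condition characterizes the maximizer.

At an interior profile, the implicit function theorem applied to $\nabla U_i(x_i)+(Wx)_i=p_i$ gives $\partial x/\partial p=-A^{-1}$. Since $A$ is symmetric, platform $k$'s first-order condition is \eqref{eq:foc}. \qed

\section{Proofs for Equilibrium Pricing}

\subsection{Proof of Proposition \ref{prop:two}}

The matrix $A$ acts as $D$ on profiles that are equal across platforms, and as $K$ on profiles that sum to zero. So $D$, $K$ and $V$ are positive definite with nonpositive off-diagonal entries, and
$(A^{-1})_{kk}=[D^{-1}+(m-1)K^{-1}]/m$. Put $z=D^{-1}\mu$ and $y=K^{-1}\mu$. Then \eqref{eq:foc} reads
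\begin{equation}\label{eq:zy}
mq=z+(m-1)y .
\end{equation}
Consumer optimality gives $\mu_i=P_i(q_i)-c_i+(G^+q)_i$, that is, $r=\mu+Dq$. Therefore $D^{-1}r=z+q$. Also, by \eqref{eq:zy},
\[
r=\mu+\frac{\mu+(m-1)Dy}{m}=\frac{(m+1)Ky+(m-1)Dy}{m}=Vy .
\]
Hence $\mu=KV^{-1}r$, and $(m+1)(q^D+q^V)=z+q+(m-1)y=(m+1)q$. This proves \eqref{eq:two}. Positivity follows from (F1) and Assumption \ref{a:reg}(ii). We also obtain
\begin{equation}\label{eq:zy2}
z=mq^D-q^V,\qquad y=\tfrac{m+1}{m-1}\,q^V .
\end{equation}

The equations $Dz=\mu=Ky$ say that $b_i^+z_i=\mu_i+(G^+z)_i$ and $b_i^-y_i=\mu_i+(G^-y)_i$. Substitute these into \eqref{eq:zy} and use \eqref{eq:local}. With $\omega_i=(1-d_i)/m$,
\[
\lambda_iq_i-\mu_i=\omega_i(G^+z)_i+(1-\omega_i)(G^-y)_i .
\]
By \eqref{eq:subsidy}, $\psi_i(q_i)$ is this quantity plus $(G^+q)_i$. Inserting \eqref{eq:two} and \eqref{eq:zy2} gives
\[
\psi_i(q_i)=(1+m\omega_i)(G^+q^D)_i+(1-\omega_i)\Big[\Big(G^++\frac{m+1}{m-1}G^-\Big)q^V\Big]_i .
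\]
Finally, $1+m\omega_i=2-d_i$, $1-\omega_i=(m-1+d_i)/m$, and $G^++\frac{m+1}{m-1}G^-=\frac m{m-1}G^V$. This yields \eqref{eq:key}. \qed

\subsection{Proof of Corollary \ref{cor:bounds}}

Let $\xi=y-q=\frac2{m-1}q^V-q^D$ and $Z=K+(m-1)D$. From \eqref{eq:zy} and $Dz=Ky$,
\begin{equation}\label{eq:Z}
Zz=mKq,\qquad Zy=mDq,\qquad Z\xi=(D-K)q .
\end{equation}

If $H=0$, then \eqref{eq:key} becomes $\psi_i=2(Gq)_i+d_i(G\xi)_i$. Since $q^D\ge0$, we have $\xi\le\frac2{m-1}q$. Also $D-K=\diag(b^+-b^-)$, which is nonnegative because $d_j\ge0$. So (F1), \eqref{eq:Z} and \eqref{eq:local} give
\[
\xi_j\ge\frac{(b_j^+-b_j^-)q_j}{b_j^-+(m-1)b_j^+}=\frac{d_jq_j}{m-1}.
\]
This proves \eqref{eq:closed}.

If $H=G$, then \eqref{eq:key} becomes $\psi_i=m(Gq)_i+(1-d_i)(Gz)_i$. Since $q^V\ge0$, we have $z\le mq$. Also $K=\diag(b^-)$, so the same argument gives $z_j\ge(1-d_j)q_j$. This proves \eqref{eq:open}. \qed

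\subsection{Proof of Proposition \ref{prop:exist}}

We begin with a sufficient condition that does not use symmetry. With quadratic utility, $A$ is constant. Given $k$, order platform $k$ first and write
$A=\left(\begin{smallmatrix}S&C^\top\\C&R\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:global}
Let utility be quadratic. Suppose prices $p$ induce interior consumption $x$ and satisfy \eqref{eq:foc}. If $R^{-1}(a^{-k}-p^{-k})\ge0$, then $p^k$ is a best response.
\end{lemma}

\begin{proof}
Put $b=a^{-k}-p^{-k}$. Let a deviation induce quantities $s$ for platform $k$ and $t$ for its rivals. The consumers' Kuhn--Tucker conditions give $Cs+Rt=b+\nu$, with $\nu\ge0$ and $\nu^\top t=0$. They also show that the deviation earns $s^\top(a^k-c^k-Ss-C^\top t)$. This equals $F(s)-\nu^\top R^{-1}Cs$, where
\[
F(s)=s^\top(a^k-c^k-C^\top R^{-1}b)-s^\top(S-C^\top R^{-1}C)s .
\]
From $\nu^\top t=0$ we get $\nu^\top R^{-1}Cs=\nu^\top R^{-1}b+\nu^\top R^{-1}\nu\ge0$. So the deviation earns at most $F(s)$, while $p^k$ earns $F(x^k)$. The matrix $S-C^\top R^{-1}C$ is the inverse of $(A^{-1})_{kk}$. Hence $F$ is concave, and \eqref{eq:foc} says that $\nabla F(x^k)=0$.
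\end{proof}

\noindent\emph{Part (i).} Here $D$, $K$, $V$ and $r$ are constant, so \eqref{eq:two} gives uniqueness. Conversely, define $q$ by \eqref{eq:two}. Its entries are positive, and the common price $p=a-Dq$ induces it. Then $\mu=r-Dq=KV^{-1}r$, and
\[
D^{-1}\mu+(m-1)K^{-1}\mu=D^{-1}r-q+(m-1)V^{-1}r=mq .
\]
So \eqref{eq:foc} holds. On profiles that are equal across rivals, $R$ acts as $[K+(m-1)D]/m$. By \eqref{eq:Z}, each rival's block of $R^{-1}(a^{-k}-p^{-k})$ is therefore $y=V^{-1}r\ge0$. Lemma \ref{lem:global} applies.

\medskip\noindent\emph{Part (ii).} Logit consumption is interior at all prices. Fix the prices of $k$'s rivals. As is usual for logit demand \citep{LH}, we show that profit is concave in own quantities.

Given $x^k=s\in(0,1)^n$, the rivals' quantities are the unique maximizer of the potential subject to $x^k=s$. They are smooth in $s$. Let $f(t)=\log(1+\sum_{l\ne k}e^{t^l})$ and $t_i^l=a_i^l-p_i^l+(Wx)_i^l$. Then $x_i^{-k}=(1-s_i)\nabla f(t_i)$. The unique price vector that induces $s$ is
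\[
p_i^k=a_i^k-\log\frac{s_i}{1-s_i}+\phi_i(s),\qquad \phi_i=(Wx)_i^k-f(t_i).
\]
The derivatives of $f$ are the cumulants of a random variable that takes the coordinates of the direction, or zero, as its values. Hence, for any $w$,
\[
\|\nabla f\|_1\le1,\qquad\|\nabla^2f\,w\|_1\le\|w\|_\infty,\qquad\|\nabla^3f[w,w]\|_1\le2\|w\|_\infty^2 .
\]

Let dots denote derivatives along a line in $s$ with direction $v$. Put $\tau_i=\max_l|(W\dot x)_i^l|$ and $\zeta_i=\max_l|(W\ddot x)_i^l|$, where $l$ ranges over all platforms. We have
\begin{align*}
\dot x_j^{-k}&=-v_j\nabla f+(1-s_j)\nabla^2f\,\dot t_j,\\
\ddot x_j^{-k}&=-2v_j\nabla^2f\,\dot t_j+(1-s_j)\big(\nabla^3f[\dot t_j,\dot t_j]+\nabla^2f\,\ddot t_j\big).
\end{align*}
In $(W\dot x)_i^l$, the explicit coefficient of $v_j$ is a difference of two numbers in $[0,g_{ij}]$. With products taken entrywise, it follows that
\[
\tau\le G(|v|+\tau),\qquad \zeta\le G\big(2|v|\tau+2\tau^2+\zeta\big).
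\]
The $\ell_1$ and $\ell_2$ operator norms of $G$ are at most $2/5$. So $\|\tau\|\le\frac23\|v\|$ in both norms, and
$\|\zeta\|_1\le\frac23(\frac43+\frac89)\|v\|_2^2=\frac{40}{27}\|v\|_2^2$.

Next, $|\dot\phi_i|\le2\tau_i$, and $\ddot\phi_i\le2\zeta_i$ because $f$ is convex. The second derivative of $s^\top\phi$ is thus at most
\[
4|v|^\top\tau+2\|\zeta\|_1\le\tfrac{152}{27}\|v\|_2^2 .
\]
The second derivative of $-s_i\log\frac{s_i}{1-s_i}$ is $-1/[s_i(1-s_i)^2]\le-\frac{27}4$. Since $\frac{152}{27}<\frac{27}4$, profit is strictly concave in $s$.

Its partial derivatives are
\[
\frac{\partial\Pi^k}{\partial s_i}=\mu_i^k-\frac1{1-s_i}+\sum_js_j\frac{\partial\phi_j}{\partial s_i}.
\]
By the $\ell_1$ bound on $\tau$, the last sum is less than $2$ in absolute value. Since $\phi$ is bounded, the derivative tends to $+\infty$ as $s_i\to0$ and to $-\infty$ as $s_i\to1$, uniformly in the other coordinates. So a unique best response exists, and it has $\mu_i^k\ge-1$. As $\phi_i\le1$, it also has $s_i/(1-s_i)\le e^{a_i^k-c_i^k+2}$, and hence $\mu_i^k\le3+e^{a_i^k-c_i^k+2}$.

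Best responses therefore lie in a fixed compact box, and they are continuous by the maximum theorem. Brouwer's theorem gives an equilibrium. Under symmetry, apply it to the map that sends the rivals' common price vector to the best response. \qed

\section{Proofs for Welfare Analysis}

\subsection{Proof of Lemma \ref{lem:compare}}

Let $e_i=\max\{q_i-\tilde q_i,0\}$. If $e_i>0$, Assumption \ref{a:reg}(i) gives
\[
s_ie_i\le\psi_i(q_i)-\psi_i(\tilde q_i)\le\kappa(Ge)_i .
\]
If $e_i=0$, the inequality $s_ie_i\le\kappa(Ge)_i$ is trivial. By (F3), $e=0$. Then
$\psi_i(q_i)\le\kappa(Gq)_i\le\kappa(G\tilde q)_i\le\psi_i(\tilde q_i)$, and a strict inequality in this chain forces $q_i\ne\tilde q_i$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $q$ be consumption in the status quo, and let tildes denote the open market. In the status quo, $G^+\le\frac m2G$. Since $m\ge3$, we also have $G^V\le(m-1)G$. With $0\le d_i<1$, equation \eqref{eq:key} gives
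\[
\psi_i(q_i)\le m(Gq^D)_i+m(Gq^V)_i=m(Gq)_i .
\]
By \eqref{eq:open}, $\psi_i(\tilde q_i)\ge m(G\tilde q)_i$, strictly if $i$ has a contact. Apply Lemma \ref{lem:compare} with $\kappa=m$ and $s=\alpha+m\gamma$, as Assumption \ref{a:stable} permits. Consumption, and hence surplus, is strictly higher for every consumer who has a contact. For any other consumer, $\psi_i=0$ in both equilibria, and $\psi_i$ is strictly increasing.

Total welfare is $TW=\sum_iU_i(q_i\one)-mc^\top q+mq^\top G^+q$. By concavity,
$U_i(\tilde q_i\one)-U_i(q_i\one)\ge mP_i(\tilde q_i)(\tilde q_i-q_i)$. Moreover, $P_i(\tilde q_i)-c_i=\tilde\mu_i-m(G\tilde q)_i$. Therefore
\[
\frac{\widetilde{TW}-TW}m\ \ge\ \tilde\mu^\top(\tilde q-q)+m\,\tilde q^\top Gq-q^\top G^+q .
\]
In the open market $K$ is diagonal, so Proposition \ref{prop:two} gives $\tilde\mu\ge0$. Since $\tilde q\ge q$, the right side is at least $\frac m2q^\top Gq>0$. \qed

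\subsection{Proof of Corollary \ref{cor:partial}}

Let $\kappa=2m/(m-1)\le m$. In the closed market, \eqref{eq:closed} gives $\psi_i\le\kappa(Gq)_i$. Under the stated policy, both $1+(m-1)\theta_{ij}$ and $2+(m-3)\theta_{ij}$ are at least $\kappa$. For $m\ge5$, the second of these bounds uses $(m-3)(m+1)\ge2(m-1)$. So \eqref{eq:key} gives $\psi_i\ge\kappa(G\tilde q)_i$. This is strict if $i$ has a contact, because $2-d_i>1$. Apply Lemma \ref{lem:compare} with $s=\alpha+m\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:duopoly}}

Let $d_*=2-\sqrt3$, so that $2d_*=(1-d_*)^2$ and $1-d_*=\sqrt3-1$. Put $\kappa=2+2d_*<3$. The bounds on $\psi_i$ below are strict for consumers who have a contact.

(i) By \eqref{eq:closed}, the closed market has $\psi_i\ge[2+(1-d_*)^2](Gq)_i=\kappa(Gq)_i$. By \eqref{eq:open}, the open market has $\psi_i\le2(1+d_*)(G\tilde q)_i=\kappa(G\tilde q)_i$. By \eqref{eq:local}, $b_i^+=b_i^-(1+d_i)/(1-d_i)\ge3\alpha_i$ everywhere. Apply Lemma \ref{lem:compare} with $s=3\alpha$ and the roles of $q$ and $\tilde q$ exchanged.

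(ii) Now the closed market has $\psi_i\le(2+2d_*)(Gq)_i$, and the open market has $\psi_i\ge[2+(1-d_*)^2](G\tilde q)_i$. Apply Lemma \ref{lem:compare} with $s=\alpha+2\gamma$. \qed

\section{Proofs for Asymmetric Platforms}

The map $\nabla U_i$ is a diffeomorphism from the interior of $\mathcal X_i$ onto its image, and its inverse has Jacobian $-M_i$. When the image is convex, any two interior bundles satisfy
\begin{equation}\label{eq:path}
x-\tilde x=\overline M\,\big[\nabla U_i(\tilde x)-\nabla U_i(x)\big],
\end{equation}
where $\overline M$ is the average of $M_i$ along the segment between the two net-price vectors. It inherits the sign conditions of Assumption \ref{a:subs}.

\subsection{Proof of Lemma \ref{lem:pass}}

The image is an affine image of the open orthant in the quadratic case, and $\mathbb R^m$ in the logit case. In both cases, $x^k/M_{i,kk}$ is an increasing function of $x^k$ alone. Let $\Delta=\nabla U_i(\tilde x)-\nabla U_i(x)$, and suppose that its largest entry $\Delta^k$ exceeds $\tau\ge0$. By \eqref{eq:path}, $x^k-\tilde x^k\ge\Delta^k\sum_l\overline M_{kl}\ge0$. Hence $\Psi_i^k(x)-\Psi_i^k(\tilde x)\ge\Delta^k>\tau$. This is the contrapositive of the required implication. \qed

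\subsection{Proof of Theorem \ref{thm:third}}

\emph{Step 1: two identities.} Fix an interior equilibrium and a platform $k$. Let $y$ be $A^{-1}$ applied to the profile that equals $\mu^k$ on platform $k$ and zero elsewhere. With $e_k$ the $k$th unit vector,
\[
y_i=M_i\big[\mu_i^ke_k+(Wy)_i\big].
\]
By \eqref{eq:foc}, $y^k=x^k$. Solve the $k$th coordinate of the display for $\mu_i^k$. Substituting the result into \eqref{eq:subsidy} and back into the display gives
\begin{align}
\Psi_i^k(x_i)&=(Wx)_i^k+(Wy)_i^k-\sum_{l\ne k}d_i^{kl}(Wy)_i^l,\label{eq:asym1}\\
y_i&=\frac{M_ie_k}{M_{i,kk}}\,x_i^k+S_i(Wy)_i,
\qquad S_i=M_i-\frac{M_ie_ke_k^\top M_i}{M_{i,kk}} .\label{eq:asym2}
\end{align}
The $k$th row and column of $S_i$ vanish, and $0\preceq S_i\preceq M_i$. By Assumption \ref{a:subs}, $S_i$ has nonpositive off-diagonal entries. Its row $l\ne k$ sums to $(M_i\one)_l+d_i^{kl}(M_i\one)_k\ge0$.

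Let $\eta_i=m/(\alpha_i+m\gamma_i)$. Assumption \ref{a:stable} gives $\one^\top M_i\one\le\eta_i$. With (F3), it also gives
\begin{equation}\label{eq:zero}
w\ge0\ \text{ and }\ w_i\le\eta_i(Gw)_i\ \text{ for all }i\quad\Longrightarrow\quad w=0 .
\end{equation}

\emph{Step 2: the open market.} Let $\tilde x$ be an interior equilibrium, and put $Y_i=\sum_ly_i^l$. Here $(Wy)_i=(GY)_i\one$. Summing the coordinates of \eqref{eq:asym2} gives
\[
Y_i=(1-d_i^k)\tilde x_i^k+(\one^\top S_i\one)(GY)_i .
\]
The negative part of $Y$ satisfies the hypothesis of \eqref{eq:zero}, so $Y\ge0$. By \eqref{eq:asym1},
\begin{equation}\label{eq:lower}
\Psi_i^k(\tilde x_i)=(G\tilde X)_i+(1-d_i^k)(GY)_i\ge(G\tilde X)_i .
\end{equation}

\emph{Step 3: the closed market.} Put $\xi^l=-y^l$ for $l\ne k$. By \eqref{eq:asym2},
\[
\xi_i^l=d_i^{kl}x_i^k+\sum_{l'\ne k}S_{i,ll'}(G\xi^{l'})_i .
\]
Let $\rho_+$ and $\rho_-$ be the smallest nonnegative numbers such that $-\rho_-X\le\xi^l\le\rho_+X$ for all $l\ne k$. In row $l$ of $S_i$, the diagonal entry is at most $M_{i,ll}$, and so is the sum of the absolute values of the other entries. The sum in the display is therefore at most $M_{i,ll}(GX)_i(\rho_++\rho_-)$ in absolute value. Conditions (a)--(c) now give
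\[
\rho_+\le\tfrac16+\tfrac13(\rho_++\rho_-),\qquad \rho_-\le\tfrac13(\rho_++\rho_-).
\]
Thus $\rho_-\le\rho_+/2$, and then $\rho_+\le1/3$. By \eqref{eq:asym1}, (a) and $d_i^k\le1$,
\begin{equation}\label{eq:upper}
\Psi_i^k(x_i)=2(Gx^k)_i+\sum_{l\ne k}d_i^{kl}(G\xi^l)_i\le(GX)_i .
\end{equation}

\emph{Step 4: comparison.} Let $w_i=\max\{X_i-\tilde X_i,0\}$ and $\tau_i=(Gw)_i$. Inequalities \eqref{eq:lower} and \eqref{eq:upper} hold for every $k$, so $\Psi_i(x_i)\le\Psi_i(\tilde x_i)+\tau_i\one$. Assumption \ref{a:pass} gives
$\nabla U_i(\tilde x_i)-\nabla U_i(x_i)\le\tau_i\one$.
Since $\one^\top\overline M\ge0$, equation \eqref{eq:path} yields $X_i-\tilde X_i\le\eta_i\tau_i$. By \eqref{eq:zero}, $w=0$, and so $\tau=0$. Thus every net price is weakly lower in the open market. Surplus is the maximum of $U_i$ minus expenditure at net prices, so it is weakly higher. \qed

\subsection{Proof of Proposition \ref{prop:dominant}}

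Take two identical consumers, with $g_{12}=\delta$, zero costs and $B=(1-\beta)I+\beta J$. All pairwise diversion ratios equal $\hat d=\beta/[1+(m-2)\beta]\le\frac12$, and
\[
\lambda:=\frac1{M_{kk}}=\frac{(1-\beta)[1+(m-1)\beta]}{1+(m-2)\beta}.
\]
Set $a=(B+\lambda I)\sigma$, so that $\Psi(x)=(B+\lambda I)(x-\sigma)$.

Since $\mu=a-Ax$, conditions \eqref{eq:foc} form a linear system in $x$. Its matrix is $A$ plus the blocks $[(A^{-1})_{kk}]^{-1}$, and is positive definite for small $\delta$. The unique solution is smooth in $\delta$ and equals $\sigma$ at $\delta=0$. At $\delta=0$, the vector $R^{-1}(a^{-k}-p^{-k})$ has entries $\sigma^l+\hat d\sigma^k>0$. So for small $\delta$, Lemma \ref{lem:global} shows that the solution is an equilibrium in each regime. Stability and (c) also hold for small $\delta$.

By \eqref{eq:asym1} and \eqref{eq:asym2}, up to terms of order $\delta^2$,
\[
\Psi^k=\delta\big[2+(m-1)\hat d^2\big]\sigma^k\ \ \text{(closed)},\qquad
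\Psi^k=\delta\big[1+(1-(m-1)\hat d)^2\sigma^k\big]\ \ \text{(open)}.
\]
Each consumer's surplus is $\frac12x^\top Bx$. Opening the market therefore changes it by
\[
\delta\,\sigma^\top B(B+\lambda I)^{-1}(\one-\kappa\sigma)+O(\delta^2),
\qquad \kappa=2+(m-1)\hat d^2-(1-(m-1)\hat d)^2 .
\]
As $\beta\to1$, we have $\kappa\to\kappa_1=\frac{2m-1}{m-1}$. The eigenvalue of $B(B+\lambda I)^{-1}$ tends to $1$ in the direction $\one$, and to $1/\kappa_1$ on the orthogonal complement. The coefficient of $\delta$ thus tends to
\[
\Big(1-\frac{\kappa_1}m\Big)-\Big(\sum_k(\sigma^k)^2-\frac1m\Big)=\frac{m-2}{m-1}-\sum_k(\sigma^k)^2<0 .
\]
Choose $\beta$ close to one, and then $\delta$ small. \qed

\section{Proofs for Designing Interoperability}

\subsection{Proof of Theorem \ref{thm:design}}

Let $f(t)=1+(m-1)t$ and $v(t)=2+(m-3)t$, both positive on $[0,1]$. With quadratic utility,
\[
D_{ii}=f(\beta_i),\quad D_{ij}=-g_{ij}f(\theta_{ij}),\qquad
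V_{ii}=v(\beta_i),\quad V_{ij}=-g_{ij}v(\theta_{ij})\qquad(i\ne j).
\]
By (F1), entries of $D^{-1}$ and $V^{-1}$ are sums over walks $(i_0,\dots,i_L)$ in $G$. Below, products and sums indexed by $e$ run over the $L$ steps of a walk. Those indexed by $s$ run over its $L+1$ vertices, counted with repetition. By \eqref{eq:two},
\begin{equation}\label{eq:walk}
(m+1)q_i=\sum_{\text{walks from }i}r_{i_L}\prod_eg_e
\left[\frac{\prod_ef(\theta_e)}{\prod_sf(\beta_s)}+(m-1)\frac{\prod_ev(\theta_e)}{\prod_sv(\beta_s)}\right].
\end{equation}
We maximize the contribution of each walk separately. In doing so we let its $L$ values $\theta_e$ vary independently, even if a link is repeated. This only enlarges the feasible set. Recall that $CS_i$ is strictly increasing in $q_i$.

\medskip\noindent\emph{Part (i).} For $m\ge3$, $f$ is strictly increasing and $v$ is nondecreasing. The claim follows from \eqref{eq:walk}.

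\medskip\noindent\emph{Part (ii).} Let $F=\prod_s(1+\beta_s)^{-1}$ and $F'=\prod_s(2-\beta_s)^{-1}$. The bracket in \eqref{eq:walk} is affine in each $\theta_e$, so it has a maximum with all $\theta_e\in\{0,1\}$. If exactly $j$ steps have $\theta_e=1$, it equals $2^jF+2^{L-j}F'$. This is convex in $j$, so $j=0$ or $j=L$ is a maximum. The value at $j=L$ minus the value at $j=0$ is $(2^L-1)(F-F')$. For every walk, this is nonnegative if all $\beta_i\le\frac12$, and nonpositive if all $\beta_i\ge\frac12$.

\medskip\noindent\emph{Part (iii).} Profit is $\Pi=(r-Dq)^\top q$. By \eqref{eq:two},
\[
(m+1)^2\Pi=r^\top\big[mD^{-1}+(m-1)^2\big(V^{-1}-V^{-1}DV^{-1}\big)\big]r .
\]
Let $\rho=f/v$, which is increasing with $\rho(1)=m/(m-1)$. A term of $V^{-1}DV^{-1}$ joins two walks, either at a vertex or across a step. The series converges absolutely, because the terms of each kind have one sign and a finite sum. Collecting terms, each walk contributes $r_{i_0}r_{i_L}\prod_eg_e/\prod_sv(\beta_s)$ times
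\[
Q=\prod_ev(\theta_e)\left[m\frac{\prod_e\rho(\theta_e)}{\prod_s\rho(\beta_s)}
+(m-1)^2\Big(1+\sum_e\rho(\theta_e)-\sum_s\rho(\beta_s)\Big)\right].
\]
It suffices to show that $Q$ is largest when all $\theta_e=1$.

Suppose $m\ge3$. The bracket is increasing in each $\theta_e$. When all $\theta_e=1$, the bound $\rho(\beta_s)\le\rho(1)$ shows that it is at least
\[
\frac m{\rho(1)}+(m-1)^2\big(1-\rho(1)\big)=0 .
\]
The factor $\prod_ev(\theta_e)$ is positive and nondecreasing. So $Q$ does not fall if we set all $\theta_e=1$, first in the bracket and then in this factor.

Suppose $m=2$. Since $v\rho=f$, the function $Q$ is affine in each $\theta_e$, and it suffices to consider $\theta_e\in\{0,1\}$. Put $t_s=\rho(\beta_s)/2\in(0,1]$, $T=\prod_st_s^{-1}$ and $E=\sum_s(1-t_s)$. Then $T\ge\exp(E)$. If exactly $j$ steps have $\theta_e=0$, then $\rho(0)=\frac12$ and $\rho(1)=2$ give
\[
Q=Q_j:=2^{-j}T+2^j\big(2E-1-\tfrac32j\big).
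\]
Hence
\[
Q_0-Q_j\ge(2^j-1)\big[2^{-j}T-2E+1+\tfrac32j\big].
\]
Since $\exp(t)\ge2t$ for all real $t$, we have $2^{-j}T\ge\exp(E-j\log2)\ge2E-2j\log2$. The last bracket is therefore at least $1+j(\frac32-2\log2)>0$. Thus $Q_0\ge Q_j$. \qed

\end{document}
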